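# Which Covariates Are Needed to Transport a Principal Causal Effect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of a treatment among the compliers of a target population can be identified from a randomized trial, provided that suitable covariates are recorded. We ask which covariates must be measured, in which sample, and at what least cost. Given a causal diagram, we show that the effect is identified exactly when two nested sets of covariates separate participation, compliance and outcome from one another. Covariate selection is therefore a three-terminal cut problem. Each of the two component analyses, transportation and principal stratification, can be planned by a minimum cut, but finding the smallest set that serves both is NP-hard. Our main result is a polynomial-time algorithm that comes within a factor 4/3 of the least cost, for arbitrary and unequal measurement costs in the two samples. No smaller factor is possible under the Unique Games Conjecture. We also show that the diagram cannot rank minimal covariate sets by precision, since each of them is the most efficient one under some distribution.

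**Keywords:** approximation algorithms, causal diagrams, covariate mismatch, multiway cut, principal stratification, transportability

## 1 Introduction

Baseline covariates do two jobs in the secondary analysis of a randomized trial. They account for differences between the trial and a population of interest, so that findings can be transported. They also account for the association between compliance and outcomes, so that effects among compliers can be estimated under principal ignorability (Ding and Lu, 2017; Jiang et al., 2022). Covariates are costly, and a variable that is easy to collect in a trial may be absent from the records describing the target population.

Clark et al. (2024) combined the two analyses. They identified the effect among compliers in a target population from one set of covariates recorded in both samples, and derived an efficient estimator. Their application to the Health Care Hotspotting trial shows the practical difficulty. Housing, social support and arrest history predicted engagement in the trial but were missing from the target's health records. Someone planning such a study faces two questions. Which variables must be obtained in both samples, and which are needed only in the trial? Among the choices that work, which is cheapest?

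For average effects, questions of this kind are well understood. Valid adjustment sets correspond to cuts between two vertices of an undirected graph, so a cheapest set is found by a flow algorithm (Acid and de Campos, 1996; van der Zander et al., 2019; Smucler and Rotnitzky, 2022). Saadati and Tian (2019) treat adjustment under missing data and selection, and Egami and Hartman (2021) select covariates for generalizing an experiment when the target records only some of them. Among minimal adjustment sets, one is most efficient under every distribution (Smucler et al., 2022). Hardness is known for the different problem of choosing which experiments to run (Akbari et al., 2022).

Transported principal effects behave differently. We first give a necessary and sufficient condition for identification by any formula (Theorem 1). General algorithms exist for transporting interventional and counterfactual quantities (Bareinboim and Pearl, 2013; Correa et al., 2022). Our setting differs from theirs in imposing monotone compliance and in letting the samples record different variables. The condition involves three mutually separated vertices. As a result, finding a smallest sufficient set is NP-hard (Theorem 2).

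We then determine how close to the least cost an efficient algorithm can come. If the same set is measured in both samples, Theorem 1 reduces the problem to node-weighted multiway cut. For three terminals the factor 4/3 is attainable (Garg et al., 2004), and it is optimal under the Unique Games Conjecture (Ene et al., 2013). Those algorithms do not handle covariate mismatch, because they may ask the target for a variable that only the trial can supply. Theorem 3 attains 4/3 for arbitrary costs in the two samples, by a new rounding argument.

Section 2 defines measurement plans, and Section 3 characterizes those that identify the effect. Section 4 treats cost and efficiency. Section 5 works through a small example, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Defining Measurement Plans

### 2.1 Intuition

Clark et al. (2024) make three substantive assumptions about their covariates. Principal ignorability disconnects compliance from outcomes. Principal stratum exchangeability disconnects participation from compliance. Mean exchangeability disconnects participation from outcomes.

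Any two of these requirements share a variable. Together they only ask that this variable be cut off from the other two, which is an ordinary minimum cut problem. All three together ask for a partition into three parts, and this is the source of the difficulty.

### 2.2 Estimand, Plans and Costs

Let $R=1$ indicate the trial population and $R=0$ the target population, and write $E_r$ for expectation given $R=r$. Let $A$ be the assigned treatment, $C$ the treatment received, and $Y$ the outcome. The principal stratum is $U=C(1)C(0)$, so compliers have $U=10$.

Let $Y(a,c)$ be the outcome under assignment $a$ and receipt $c$, and put $Y(a)=Y(a,C(a))$. We collect the four variables $Y(a,c)$ in a vector $T$. Thus $U$ and $T$ are response types in the sense of Balke and Pearl (1994). No exclusion restriction is imposed. With $\Delta=Y(1,1)-Y(0,0)$, the estimand is
$$\tau=E_0[Y(1)-Y(0)\mid U=10]=E_0[\Delta\mid U=10].$$

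Let $\mathcal B$ be the set of all baseline variables, measurable or not. A *plan* is a pair $(V,X)$ with $V\subseteq X\subseteq\mathcal B$. The trial records $X$ and the target sample records $V$. Recording a variable $v$ in the trial costs $\alpha_v$, and recording it in the target as well costs a further $\beta_v$:
$$\operatorname{cost}(V,X)=\sum_{v\in X}\alpha_v+\sum_{v\in V}\beta_v .$$
Costs are nonnegative rationals or $\infty$. A latent variable has $\alpha_v=\infty$, and a variable that cannot be obtained in the target has $\beta_v=\infty$.

## 3 Identification from a Measurement Plan

### 3.1 Identification Assumptions

For simplicity, every variable takes finitely many values, with no bound on their number.

**Assumption 1 (Consistency and Randomization).** In the trial, $C=C(A)$ and $Y=Y(A)$. Assignment is independent of $(\mathcal B,U,T)$ and equals 1 with probability $\pi\in(0,1)$.

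**Assumption 2 (Monotonicity).** $U\in\{00,10,11\}$.

**Assumption 3 (Causal Diagram).** The law of $(\mathcal B,R,U,T)$ factorizes according to a known directed acyclic graph $G$ in which $U$ and $T$ have no children.

**Assumption 4 (Positivity).** Almost surely, $0<P(R=1\mid\mathcal B)<1$ and $P(U=10\mid\mathcal B,R)>0$.

Assumption 3 leaves the position of $R$ free. It may be a population label with no parents, a participation decision with no children, or a vertex with both parents and children.

The two samples are drawn separately, with sizes fixed by design. The data therefore determine the law of $(X,A,C,Y)$ given $R=1$ and the law of $V$ given $R=0$. A plan *identifies* $\tau$ if any two laws that satisfy Assumptions 1–4 and agree on these two distributions have the same $\tau$.

### 3.2 A Complete Criterion

Call $R$, $U$ and $T$ the *terminals*. Form an undirected graph $H$ by keeping the terminals and their ancestors, joining any two parents of a retained vertex, and dropping directions. Let $V^*$ and $X^*$ be the parts of $V$ and $X$ that lie in $H$. We say that *compliance is confounded* if some path of $H$ joins $U$ to $T$ without passing through $R$.

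Define two functions of $X^*$ from the trial data:
$$e=E_1[C\mid A=1,X^*]-E_1[C\mid A=0,X^*],\qquad \delta=\mu_{11}-\mu_{00},$$
where $\mu_{ac}=E_1[Y\mid A=a,C=c,X^*]$.

**Theorem 1 (Complete Identification Criterion).** *Suppose that compliance is confounded. A plan $(V,X)$ identifies $\tau$ if and only if*

*(a) every path of $H$ from $R$ to $U$ or to $T$ meets $V$, and*

*(b) every path of $H$ from $U$ to $T$ meets $X$.*

*In that case*
$$\tau=\frac{E_0\{E_1[e\,\delta\mid V^*]\}}{E_0\{E_1[e\mid V^*]\}}. \tag{1}$$
*If compliance is not confounded, a plan identifies $\tau$ if and only if every path of $H$ from $R$ to $T$ meets $V$.*

The theorem also holds if noncompliance is known to be one-sided. Formula (1) combines principal score weighting with the iterated averaging that Zeng et al. (2023) use for covariate mismatch. The substance of the theorem is necessity. Covariates recorded only in the trial can restore principal ignorability, but no quantity of them can make up for a failure of (a).

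Call $X$ a *separating set* if it meets every path of $H$ between two different terminals. When $V=X$, conditions (a) and (b) say exactly this, and (1) becomes the formula of Clark et al. (2024) applied to $X^*$. Their formula is thus complete for common covariates: when compliance is confounded and that formula is not valid throughout the model, no other formula is.

Without confounded compliance, a cheapest plan is one minimum cut with weights $\alpha_v+\beta_v$. From now on, compliance is assumed to be confounded.

## 4 Cost and Efficiency Theory

### 4.1 Hardness of Finding a Cheapest Plan

Conditions (a) and (b) can be checked by graph search, and either one alone can be met at least cost by a minimum cut. Meeting both is harder.

**Theorem 2 (Hardness).**

*(i) It is NP-hard to find a smallest set $X$ such that $(X,X)$ identifies $\tau$, even when every baseline variable can be measured.*

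*(ii) Assume the Unique Games Conjecture. For every $\epsilon>0$, it is NP-hard to find an identifying plan whose cost is within a factor $4/3-\epsilon$ of the minimum.*

Because Theorem 1 is complete, this hardness cannot be avoided by using a different identification formula.

### 4.2 An Algorithm with the Best Possible Factor

We adapt the simplex relaxation of multiway cut (Călinescu et al., 2000; Chekuri and Ene, 2011). Let
$$\Sigma=\{(r,u,t)\in[0,\infty)^3: r+u+t=2\}.$$
Place each *edge* of $H$ at a point of $\Sigma$. Edges incident to $R$, $U$ and $T$ must be placed at the corners $(2,0,0)$, $(0,2,0)$ and $(0,0,2)$, respectively.

For a baseline vertex $v$ of $H$, let $\underline r_v,\underline u_v,\underline t_v$ be the coordinatewise minima over the edges at $v$, and let $\bar r_v$ be the maximum of the first coordinate. Put
$$x_v=\tfrac12(2-\underline r_v-\underline u_v-\underline t_v),\qquad z_v=\tfrac12(\bar r_v-\underline r_v).$$
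These are fractional indicators of $v\in X$ and $v\in V$. Minimizing over placements gives the linear program
$$\Lambda=\min\sum_v(\alpha_vx_v+\beta_vz_v), \tag{2}$$
in which an infinite cost forces the corresponding variable to zero. The algorithm has three steps.

1. Solve (2).
2. For each distinct set $V_\sigma=\{v:\underline r_v\le\sigma<\bar r_v\}$ with $0<\sigma<2$, find a vertex cut of least $\alpha$-cost between $U$ and $T$ in $H-V_\sigma$. Let $X_\sigma$ be the union of this cut and $V_\sigma$.
3. Return the cheapest of the plans $(V_\sigma,X_\sigma)$.

**Theorem 3 (A 4/3-Approximation for Arbitrary Costs).** *Suppose that the least cost $\mathrm{OPT}$ of an identifying plan is finite. The algorithm runs in polynomial time and returns an identifying plan $(V,X)$ with*
$$\Lambda\le \mathrm{OPT}\le\operatorname{cost}(V,X)\le\tfrac43\Lambda .$$

The value $\Lambda$ certifies, for the diagram at hand, how far the returned plan can be from optimal. The hard instances in Theorem 2 have $\beta\equiv0$, so covariate mismatch does not worsen the attainable factor.

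The rounding of Ene et al. (2013) cuts off each corner of $\Sigma$ and gives the remainder to a random terminal. If the remainder goes to $R$, a variable with $z_v=0$ can enter $V$, possibly at infinite cost. To prevent this, we make the region given to $R$ depend on the coordinate $r$ alone. Lemma 5 shows that the factor 4/3 survives this restriction if the boundary between the other two regions is bent at a random point.

### 4.3 Efficiency of Minimal Sets

One might hope to choose among separating sets by precision. Consider one-sided noncompliance and a separating set $X$ recorded in both samples. Let $w$ be the ratio of the target law of $X$ to its trial law. Let $s_1^2$ and $s_0^2$ be the conditional variances corresponding to $\mu_{11}$ and $\mu_{00}$. Here all conditional quantities are taken given $X$.

Up to scaling, the efficient influence function of Clark et al. (2024, Theorem 4) has target component $e(\delta-\tau)$ and trial component
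$$w\Big[\frac A\pi\{C(Y-\mu_{11})+(C-e)(\delta-\tau)\}-\frac{1-A}{1-\pi}\,e\,(Y-\mu_{00})\Big].$$
Suppose that the ratio of the trial size to the target sample size tends to $\nu$. The asymptotic variance, scaled by the trial size, is then
$$\mathcal V(X)=\frac{1}{(E_0e)^2}\Big\{E_1\Big[w^2\Big(\frac{e s_1^2+e(1-e)(\delta-\tau)^2}{\pi}+\frac{e^2s_0^2}{1-\pi}\Big)\Big]+\nu E_0[e^2(\delta-\tau)^2]\Big\}. \tag{3}$$
We allow $\nu=0$, which represents an unlimited target sample.

**Theorem 4 (Every Minimal Set Can Be the Most Efficient).** *Suppose that $R$ has no parents or has no children. Fix $\pi$, and let $X$ be any inclusion-minimal separating set. There is a law satisfying Assumptions 1–4, with one-sided noncompliance, such that*
$$\mathcal V(X)\le\mathcal V(X')$$
*for every separating set $X'$ and every $\nu\ge0$. The inequality is strict whenever $X'$ contains a minimal separating set other than $X$.*

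Consequently, if such a diagram has two minimal separating sets, no separating set is best under all laws. For the average treatment effect, by contrast, a uniformly best minimal set always exists (Smucler et al., 2022). Okubo (2026) gives a diagram in which the best set for the effect on the treated depends on the law. Theorem 4 applies to every diagram of the stated kind and to every minimal set in it.

## 5 A Stylized Hotspotting Example

Suppose that the two populations differ in neighborhood $B_1$, which affects housing $B_2$. Housing affects readmission directly, and it affects engagement through telephone access $B_3$:
$$R\to B_1\to B_2\to B_3\to U,\qquad B_2\to T .$$
This diagram is illustrative and is not fitted to the trial. By Theorem 1, a plan identifies $\tau$ exactly when $V$ contains $B_1$ or $B_2$, and $X$ contains $B_2$ or $B_3$.

If the target's records contain only $B_1$, no analysis restricted to shared covariates identifies $\tau$. The plan $V=\{B_1\}$, $X=\{B_1,B_2\}$ does. If the diagram also has an arrow $R\to B_2$, then housing must be obtained in the target, whatever the trial records.

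The example also shows why the two analyses should be planned together. Take $\beta\equiv0$, and give $B_1,B_2,B_3$ the trial costs $1$, $1+\epsilon$ and $1$. Meeting (a) and (b) one after the other at least cost, in either order, selects $\{B_1,B_3\}$ at cost 2. The optimum is $\{B_2\}$, at cost $1+\epsilon$. By Theorem 4, either of these two sets can be the more precise.

## 6 Discussion

Transporting a principal effect requires three separations at once. This determines which measurement plans work and makes the cheapest plan hard to find. A plan within 4/3 of the cheapest can nonetheless be computed, however the costs differ between the samples.

The results take the diagram as given and concern baseline covariates. Identification means identification throughout the graphical model, so parametric restrictions or rank conditions on proxies could identify $\tau$ from fewer variables. When $R$ has parents, the necessity proof uses the fact that $P(R=1)$ is unknown, and we make no claim there for trials nested in a cohort. Finally, Theorem 4 compares nonparametric estimators based on a common set. It does not cover estimators that exploit further independences in the diagram.

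# Supplementary Material

## S.1 Organization

Sections S.2 to S.5 prove Theorems 1 to 4 in order. We use three published results.

1. If a law factorizes according to $G$, then separation in $H$ implies conditional independence (Lauritzen, 1996, Section 3.2).
2. It is NP-hard to find the least number of edges whose deletion separates three given vertices of a graph from one another (Dahlhaus et al., 1994).
3. Under the Unique Games Conjecture, the same problem for weighted hypergraphs is NP-hard to approximate within $4/3-\epsilon$, for every $\epsilon>0$ (Ene et al., 2013).

## S.2 Identification

### S.2.1 Sufficiency

**Lemma 1.** *The conditions of Theorem 1 are sufficient.*

*Proof.* Condition (a) gives $R\perp(U,T)\mid V^*$, and (b) gives $U\perp T\mid(X^*,R)$. By randomization and monotonicity, $e=P(U=10\mid X^*,R=1)$. Also
$$\mu_{11}=E_1[Y(1,1)\mid U\ne00,X^*]=E_1[Y(1,1)\mid X^*],$$
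and likewise $\mu_{00}=E_1[Y(0,0)\mid X^*]$. Hence $E_1[1\{U=10\}\Delta\mid X^*]=e\delta$. Since $V^*\subseteq X^*$,
$$E_0[1\{U=10\}\Delta]=E_0\{E_1[1\{U=10\}\Delta\mid V^*]\}=E_0\{E_1[e\delta\mid V^*]\}.$$
Replacing $\Delta$ by 1 gives the denominator of (1).

If compliance is not confounded, then $U\perp T\mid R$, so $\tau=E_0\Delta$. The stated condition gives $R\perp T\mid V^*$, and $U\perp T\mid(X^*,R)$ still holds. Thus $\delta=E_1[\Delta\mid X^*]$ and $\tau=E_0\{E_1[\delta\mid V^*]\}$. ∎

### S.2.2 Laws Built along a Path

Our counterexamples use parities, following Shpitser and Pearl (2006). A *sign* is a variable with values $\pm1$. It is *fair* if its mean is zero.

Let $v_0,\dots,v_k$, with $k\ge1$, be a chordless path of $H$. Suppose that it starts at a terminal, has no terminal in its interior, and does not end at $R$. Call an edge of the path a *marriage* if it is not an edge of $G$. The two ends of a marriage have a common child in $H$.

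Deleting the marriages leaves segments numbered $0,\dots,m$ from $v_0$. No segment contains a collider, since the collider's two parents would give a chord. Each segment therefore has a top vertex from which all of its arrows point away. A *wire* on the path is built as follows.

- At the top of segment $j$, draw an independent fair sign $L_j$ and copy it along the segment.
- At a common child of the $j$th marriage, form $K_j=L_{j-1}L_j$. Copy $K_j$ along a directed path from that child, stopping at the first terminal. We call this directed path, including the child, the *carrier* of $K_j$.

Baseline variables *hold* the signs drawn, formed or copied at them. The value of a baseline variable is the list of signs it holds, so it is constant if the list is empty. Terminals only *receive* signs, and their conditional laws will be specified in terms of what they receive. Different wires use independent randomness.

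Since $U$ and $T$ have no children, each receives the sign of its segment when it is an end of the path. If $v_0=R$ and the first edge is $R\leftarrow v_1$, then $R$ receives $L_0$, and we call the wire *inward*.

Any other wire starting at $R$ has $R$ at the top of segment 0, and we call it *outward*. For an outward wire, we draw $L_0$ at a child of $R$ instead, with a law that may depend on $R$. This child is $v_1$ if the first edge is $R\to v_1$. Otherwise it is the common child of the first marriage, which uses $L_0$ to form $K_1$ and does not hold $L_0$. A sign drawn or formed at a terminal counts as received by it.

Every step uses only the parents of a vertex and fresh randomness. The resulting laws therefore factorize according to $G$.

**Lemma 2.** *A wire has the following properties.*

*(i) Only vertices of the path hold any $L_j$.*

*(ii) If $L_0,\dots,L_m$ are independent and fair, then so are $L_0,K_1,\dots,K_m$. Also $L_m=L_0K_1\cdots K_m$.*

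*(iii) If the wire is outward, $R$ receives neither $L_0$ nor $K_1$.*

*(iv) If $v_k$ is a terminal, the product of all signs received by the terminals is $L_0$ for an outward wire and 1 for any other wire.*

*Proof.* Part (i) holds by construction. In (ii), the product telescopes, and the map from $(L_0,\dots,L_m)$ to $(L_0,K_1,\dots,K_m)$ is a bijection. In (iii), both signs arise at proper descendants of $R$. In (iv), the terminals receive $L_m$ and each $K_j$ exactly once. They also receive $L_0$ at $v_0$, unless the wire is outward. ∎

### S.2.3 Necessity

Given one or two wires, let $S_i$ be the product of all signs received by terminal $i$, an empty product being 1. Fix $q\in(0,1/3)$, $\kappa\in(0,1]$ and $\zeta=\pm1$. Generate the terminals by
$$P(R=1\mid\cdot)=q(2+S_R),\qquad P(U=10\mid\cdot)=\frac{\kappa(2+S_U)}4,\qquad P(U=11\mid\cdot)=1-\kappa,$$
with $Y(0,0)=-\zeta S_T$ and all other $Y(a,c)=0$. The choice $\kappa=1$ gives one-sided noncompliance.

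In each construction below, every configuration of the drawn signs has positive probability in both populations, so Assumption 4 holds. We have
$$\tau=\zeta\,\frac{E_0[S_T(2+S_U)]}{E_0[2+S_U]}. \tag{S1}$$
The sign $S_R$ is either identically 1 or fair. Accordingly,
$$E_0S_R=1\quad\text{or}\quad E_0S_R=-\frac{q}{1-2q}. \tag{S2}$$
In both cases $E_0S_R\ne0$.

**Lemma 3.** *If (a) holds and (b) fails, the plan does not identify $\tau$.*

*Proof.* Take a shortest path from $U$ to $T$ that avoids $X$. It is chordless, and by (a) it avoids $R$. Lay a wire on it, and compare the laws with $\zeta=1$ and $\zeta=-1$.

Both $X$ and $S_R$ are functions of $K=(K_1,\dots,K_m)$. Hence $L_0$ is fair given $(K,R)$. Each of $S_U$ and $S_T$ is $L_0$ times a function of $K$, so each is fair given $(K,R)$. By Lemma 2(iv), $S_US_T=S_R$. Then (S1) gives $\tau=\zeta E_0S_R/2$, which differs between the two laws.

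The target data do not involve $\zeta$. Neither do the data from the arm $A=1$, where $Y=0$. In the arm $A=0$, the variable $C=1\{U=11\}$ is independent of the signs, and $Y=-\zeta S_T(1-C)$. Since $S_T$ is fair given $(K,R)$, the law of $(X,C,Y)$ in this arm does not depend on $\zeta$. ∎

**Lemma 4.** *Suppose that compliance is confounded and (a) fails, or that it is not confounded and some path from $R$ to $T$ avoids $V$. Then the plan does not identify $\tau$.*

*Proof.* Take $\zeta=1$. In the confounded case, lay a first wire on a shortest path from $R$ to $\{U,T\}$ that avoids $V$. Lay a second wire on a shortest path from $U$ to $T$ that avoids $R$. Negating all the $L$-signs of the second wire preserves the joint law of $R$ and the signs, and it negates both $S_U$ and $S_T$. Thus $E_0S_U=E_0S_T=0$, and $\tau=E_0[S_US_T]/2$.

In the unconfounded case, lay only a first wire, on a shortest path from $R$ to $T$ that avoids $V$. Neither the path nor a carrier can reach $U$, since that would join $U$ to $T$ in $H-R$. Thus $S_U=1$ and $\tau=E_0[S_US_T]$.

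In either case it suffices to change $E_0[S_US_T]$ without changing the observed laws. Below, $L_j$ and $K$ refer to the first wire. By Lemma 2(i), $V$ is a function of $K$ and of the second wire, if there is one.

*Inward first wire.* Here $S_US_T=S_R$. The sign $S_R$ contains the factor $L_0$, so it is fair and independent of $V$. Therefore $V$ is independent of $R$, and its target law does not depend on $q$. In the trial, the signs have density $1+S_R/2$ relative to the fair law, so the trial law does not depend on $q$ either. But $E_0S_R=-q/(1-2q)$ does.

*Outward first wire.* Fix $q$. Let $L_0$ be fair when $R=1$, and compare the two laws in which its mean is $1/2$ or $-1/2$ when $R=0$. By Lemma 2(iii), $S_R$ does not involve $L_0$. Given $R$, the sign $L_0$ is therefore independent of the other drawn signs. The two trial laws agree, while
$$E_0[S_US_T]=E_0[L_0S_R]=\pm\tfrac12E_0S_R .$$
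These two values differ by (S2). Negating $L_0,\dots,L_m$ carries one target law of the signs to the other, and it leaves $K$ and the second wire unchanged. Hence the target laws of $V$ agree. ∎

Lemmas 1, 3 and 4 prove Theorem 1.

## S.3 Proof of Theorem 2

Take a weighted hypergraph on $M$ vertices, three of which are named $R$, $U$ and $T$. Build $G$ as follows.

- Include a variable for each vertex $j$ and each hyperedge $f$, with an arrow $f\to j$ whenever $j\in f$.
- For each nonterminal vertex $j$, add a variable $d_j$ with $j\to d_j\to T$.
- Add a variable $d_0$ with $U\leftarrow d_0\to T$.

The graph is acyclic, every baseline variable is an ancestor of a terminal, and compliance is confounded.

Delete the $M-2$ variables $d_j$ and $d_0$ from $H$. Every remaining edge joins a hyperedge to one of its vertices, or joins two hyperedges that share a vertex. So a set of hyperedges, together with the $d$-variables, is a separating set exactly when its deletion separates the terminals in the hypergraph.

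For (ii), let $\beta\equiv0$. Let $\alpha$ equal the given weight on each hyperedge, 0 on the $d$-variables, and $\infty$ on the nonterminal vertices. By Theorem 1, an identifying plan of finite cost yields a hypergraph cut of the same cost, and conversely. The result of Ene et al. (2013) gives (ii).

For (i), start from an unweighted graph with $N$ edges and optimal three-way cut size $k$. Replace each edge variable by $M$ copies and each nonterminal vertex variable by $M(N+1)$ copies. Each arrow is replaced by all arrows between the corresponding copies. The $d$-variables and all copies of an optimal cut form a separating set, of size
$$Mk+M-2<M(N+1).$$

A smallest separating set therefore omits some copy of every nonterminal vertex. The edges all of whose copies it contains must then form a three-way cut. Its size thus lies between $Mk$ and $Mk+M-2$, which determines $k$. Theorem 1 and the result of Dahlhaus et al. (1994) give (i). ∎

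## S.4 Proof of Theorem 3

### S.4.1 A Random Coloring of the Simplex

**Lemma 5.** *There is a random coloring of $\Sigma$ with colors $R,U,T$, giving each corner its own color, with the following properties.*

*(i) The points colored $R$ are exactly those with $r>\sigma$, where $\sigma$ has density $\frac23\min(\sigma,1)$ on $(0,2)$.*

*(ii) Let $r_0,u_0,t_0\ge0$ and $y=2-r_0-u_0-t_0\ge0$. The triangle*
$$\Gamma=\{(r,u,t)\in\Sigma: r\ge r_0,\ u\ge u_0,\ t\ge t_0\}$$
*receives more than one color with probability at most $2y/3$.*

*Proof.* Let $\eta<\theta$ be the order statistics of two independent uniform variables on $(0,1)$. Their joint density is 2, and $\eta$ has density $2(1-\eta)$. Independently choose one of two branches.

- With probability $2/3$, draw $\sigma$ uniformly on $(1,2)$ and put $g(r)=\eta-r$.
- With probability $1/3$, put $\sigma=\theta$ and $g(r)=\max(\theta-r,\eta)$.

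Color a point $R$ if $r>\sigma$. For the remaining points, toss one fair coin. On heads, color a point $U$ if $t<g(r)$ and $T$ otherwise. On tails, color it $T$ if $u<g(r)$ and $U$ otherwise. Since $0<g(0)<1$, the corners receive their own colors. Part (i) is immediate.

*Reduction of (ii) to an inequality.* On $\Gamma$, the coordinate $r$ ranges over $[r_0,h]$, where $h=r_0+y$. Put $\lambda=1-r_0\le1$, so that
$$t_0+u_0+y=1+\lambda. \tag{S3}$$
For $t\ge0$, define
$$F(t)=\int_0^y(\lambda-t-s)_+\,ds,$$
$$Q(t)=\operatorname{area}\{(\theta,\eta):\ h\le\theta<1,\ 0<\eta<\theta,\ t\le\max(\theta-r_0,\eta)\le t+y\}.$$

If $\sigma<r_0$, all of $\Gamma$ is colored $R$. By (i), the event $r_0\le\sigma<h$ has probability $\frac23\{y-F(0)\}$.

Suppose that $\sigma\ge h$ and the coin shows heads. The function $g$ is nonincreasing with slope at least $-1$, and $t+r-r_0\le t_0+y$ on $\Gamma$. Hence, on $\Gamma$,
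$$t_0-g(r_0)\le t-g(r)\le t_0+y-g(r_0).$$
So $\Gamma$ has two colors only if $g(r_0)\in[t_0,t_0+y]$. This event occurs together with heads and $\sigma\ge h$ with probability
$$\tfrac23\cdot\tfrac12\cdot\min(1,2-h)\cdot2F(t_0)\ +\ \tfrac13\cdot\tfrac12\cdot2Q(t_0),$$
the two terms coming from the two branches. Tails gives the same expression with $u_0$. It therefore suffices to prove
$$\min(1,2-h)\{F(t_0)+F(u_0)\}+\tfrac12\{Q(t_0)+Q(u_0)\}\le F(0). \tag{S4}$$

*Case 1: $h\ge1$.* Here $Q=0$. If $\lambda\le0$, both sides of (S4) vanish. Otherwise $y\ge\lambda>0$, and for $0\le t\le1$,
$$F(t)=\tfrac12(\lambda-t)_+^2\le\tfrac12\lambda^2(1-t)^2\le(1-t)F(0).$$
Put $\omega=2-h=t_0+u_0\le1$. The left side of (S4) is at most $\omega(2-\omega)F(0)\le F(0)$.

In the remaining cases $h<1$. Put $\ell=1-h=\lambda-y>0$, so that $F(0)=\ell y+y^2/2$. In the region defining $Q(t)$ we have $y\le\theta-r_0<\lambda$. We split this region in two.

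- Where $\eta<t$, the variable $\theta-r_0$ lies in $[t,t+y]\cap[0,\lambda]$.
- Where $\eta\ge t$, we have $\eta\in[t,t+y]\cap[0,1]$ and $y\le\theta-r_0\le\min(\lambda,t+y)$.

Writing $|\cdot|$ for length, we obtain
$$Q(t)\le t\,\big|[t,t+y]\cap[0,\lambda]\big|+\min(\ell,t)\,\big|[t,t+y]\cap[0,1]\big|. \tag{S5}$$

*Case 2: $h<1$ and $\min(t_0,u_0)+y\le\lambda$.* By symmetry, suppose that $t_0+y\le\lambda$. Then (S3) gives $u_0\ge1$, so $F(u_0)=Q(u_0)=0$. Also $F(t_0)=F(0)-t_0y$, and (S5) gives $Q(t_0)\le2t_0y$. This proves (S4).

*Case 3: $h<1$ and $\min(t_0,u_0)+y>\lambda$.* Put $p=(\lambda-t_0)_+$ and $p'=(\lambda-u_0)_+$. Each is at most $y$. If both are positive, (S3) gives $p+p'=y-r_0$. So $p+p'\le y$ in every case.

We have $F(t_0)=p^2/2$. At $t=t_0$, the two lengths in (S5) are $p$ and $y-p'$, the latter by (S3). Since $t_0p=(\lambda-p)p$,
$$F(t_0)+\tfrac12Q(t_0)\le\tfrac12\{p^2+(\lambda-p)p+\ell(y-p')\}=\tfrac12\{\lambda p+\ell(y-p')\}.$$
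Add the symmetric bound for $u_0$ and use $\lambda-\ell=y$. The left side of (S4) is at most
$$\ell y+\tfrac12y(p+p')\le\ell y+\tfrac12y^2=F(0).\qquad\blacksquare$$

### S.4.2 From Colorings to Plans

**Lemma 6.** $\Lambda\le\mathrm{OPT}$.

*Proof.* Let $(V,X)$ be an identifying plan, so that (a) and (b) hold. Let $\mathcal C_R$ be the component of $R$ in $H-V$, and let $\mathcal C_U$ be the component of $U$ in $H-X$. Place an edge at the $R$ corner if it has an end in $\mathcal C_R$. Otherwise place it at the $U$ corner if it has an end in $\mathcal C_U$. Place all other edges at the $T$ corner. By (a) and (b), the edges at each terminal are placed as required.

If $v\notin V$, then all or none of its edges are at the $R$ corner, according to whether $v\in\mathcal C_R$. Hence $z_v=0$. Now let $v\notin X$. If $v\in\mathcal C_R$, all its edges are at the $R$ corner. If not, they are all at the $U$ corner or all at the $T$ corner, according to whether $v\in\mathcal C_U$. Hence $x_v=0$. Since $x_v,z_v\le1$ always, the objective in (2) is at most $\operatorname{cost}(V,X)$. ∎

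*Proof of Theorem 3.* Take an optimal placement. For any $\sigma\in(0,2)$, a path from $R$ to $U$ or $T$ begins with an edge having $r=2$ and ends with an edge having $r=0$. Some two consecutive edges therefore have $r>\sigma$ and $r\le\sigma$. Their common vertex is not a terminal, because all edges at a terminal share one point. So this vertex is in $V_\sigma$. Thus every plan $(V_\sigma,X_\sigma)$ satisfies (a), and it satisfies (b) by construction.

Now color the edges according to their positions, using Lemma 5. Let $\tilde X$ be the set of baseline vertices whose edges receive more than one color. Then $V_\sigma\subseteq\tilde X$. Every path from $U$ to $T$ changes color and so meets $\tilde X$. Hence $\tilde X\setminus V_\sigma$ separates $U$ from $T$ in $H-V_\sigma$, and
$$\operatorname{cost}(V_\sigma,X_\sigma)\le\operatorname{cost}(V_\sigma,\tilde X).$$

The edges at $v$ lie in a triangle $\Gamma$ with $y=2x_v$, so Lemma 5(ii) gives $P(v\in\tilde X)\le\frac43x_v$. Lemma 5(i) gives $P(v\in V_\sigma)\le\frac23(\bar r_v-\underline r_v)=\frac43z_v$. In particular, an infinite cost is incurred with probability zero. Therefore
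$$E\operatorname{cost}(V_\sigma,X_\sigma)\le\tfrac43\Lambda,$$
and the cheapest of these plans satisfies the same bound.

There are at most as many distinct sets $V_\sigma$ as edges of $H$. The algorithm thus solves one linear program and polynomially many minimum cut problems. Lemma 6 completes the proof. ∎

## S.5 Proof of Theorem 4

Let $\mathcal C_i$ be the component of terminal $i$ in $H-X$. For each $i$, lay a separate wire on every chordless path within $\mathcal C_i$ from $i$ to a baseline vertex. Call this family of wires $\Omega_i$.

For a wire in $\Omega_i$, let $I$ index the carriers that end at $i$, and define the wire's *signal*
$$Z=L_0\prod_{j\in I}K_j=L_m\prod_{j\notin I}K_j. \tag{S6}$$
Unless the wire is outward, $Z$ is the product of the signs that $i$ receives from it.

A set of covariates *reveals* a signal if the signal is a product of signs held by that set. All signs are products of the drawn signs. So, by linear algebra modulo 2, an unrevealed signal is independent of the set when the drawn signs are independent and fair.

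**Lemma 7.** *The set $X$ reveals no signal. A set $X'$ that contains another minimal separating set reveals at least one.*

*Proof.* The set $X$ meets none of the paths, so it holds only $K$-signs. Lemma 2(ii) gives the first claim.

Let $X''\subseteq X'$ be another minimal separating set, and choose $x\in X\setminus X''$. By minimality of $X$, some path between two terminals meets $X$ only at $x$. The set $X''$ meets this path at a different vertex, which lies in some $\mathcal C_i$. Take a shortest path within $\mathcal C_i$ from $i$ to $X'$. It carries one of our wires, and it meets $X'$ only at its last vertex, which holds $L_m$.

Let $j\notin I$. Follow the path from $i$ to the nearer end of the $j$th marriage, step to the common child, and follow the carrier. This walk joins $i$ to another terminal, so it meets $X'$. It can do so only on the carrier, and so $X'$ holds $K_j$. By (S6), $X'$ reveals $Z$. ∎

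*Proof of Theorem 4.* Put $e_0=(1-\pi)/2$. Choose $\epsilon>0$ so that $\epsilon$ times the number of wires is less than $e_0$. Generate $R$ in one of two ways.

- If $R$ has no children, its wires are inward. Let $P(R=0\mid\cdot)=\frac12(1+\epsilon\sum_{\Omega_R}Z)$.
- If $R$ has no parents, its wires are outward and have $Z=L_0$. Let $P(R=1)=1/2$, and give each such $L_0$ mean 0 in the trial and mean $\epsilon$ in the target.

Let $U=10$ with probability $e_0+\epsilon\sum_{\Omega_U}Z$, and let $U=00$ otherwise. Let $Y(0,0)=\xi+\sum_{\Omega_T}Z$, where $\xi$ is an independent fair sign. Set all other $Y(a,c)$ to zero. Assumptions 1–4 hold. In each population the three families of wires are independent, and the drawn signs of $\Omega_U$ and $\Omega_T$ are independent and fair.

Let $X'$ be a separating set, and let $J_i\subseteq\Omega_i$ index the signals that it reveals. In the two cases above, its density ratio is
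$$w=\frac{1+\epsilon\sum_{J_R}Z}{1-\epsilon\sum_{J_R}Z}\qquad\text{or}\qquad w=\prod_{J_R}(1+\epsilon Z).$$
Thus $E_1w^2\ge1$, with equality exactly when $J_R$ is empty. With $s^2=1+|\Omega_T|$, the other quantities in (3) are
$$e=e_0+\epsilon\sum_{J_U}Z,\qquad\delta=-\sum_{J_T}Z,\qquad\tau=0,\qquad s_1^2=0,\qquad s_0^2=s^2-|J_T|.$$

In both populations, $e$ has mean $e_0$ and second moment $\gamma=e_0^2+\epsilon^2|J_U|<2e_0^2$. Substitute into (3), using the independence of $w$, $e$ and $\delta$ and the identity $e_0(1-\pi)=2e_0^2$. This gives
$$e_0^2\,\mathcal V(X')=E_1[w^2]\left\{\frac{\gamma s^2}{1-\pi}+|J_T|\,\frac{2e_0^2-\gamma}{\pi(1-\pi)}\right\}+\nu\gamma|J_T| .$$
Hence $\mathcal V(X')\ge s^2/(1-\pi)$, with equality exactly when $X'$ reveals no signal. Lemma 7 completes the proof. ∎
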